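\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\sgn}{\mathrm{sgn}}
\renewcommand{\Re}{\mathrm{Re}}

\begin{document}

\begin{center}
{\bf\Large Irreducible target shift and the exponential cost of random slopes in high-dimensional clustered data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\bf Abstract}
When covariate distributions vary across clusters, unobserved cluster effects shift the target of a pooled regression and cause false selections. We determine when any method can remove this shift if the cluster effects include slopes. Consider $m$ Gaussian clusters of size $n$. Each has its own slopes on $q$ covariates and its own covariance matrix for them, with eigenvalues in $[1/\kappa,1]$. Let $T$ be the Chebyshev polynomial of degree $n-2$ evaluated at $(\kappa+1)/(\kappa-1)$. For fixed $n$, the minimax error for a standardized structural coefficient converges to exactly $1/T$ throughout the range $q^{n-2}\ll m=e^{o(q)}$, and effects smaller than $2/T$ cannot be selected. Going substantially below this level takes a number of clusters whose logarithm is $q/T$, up to polynomial terms and factors in $n$. Exponentially many clusters are therefore necessary and sufficient when cluster sizes are bounded, and each extra observation per cluster divides the exponent by an explicit factor, up to the same polynomial terms. The upper bounds are attained by within-cluster regression with signed, outcome-independent weights. The lower bound uses a determinant identity to make two mixtures of regression models agree up to an exponentially small error.
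\end{quotation}

\section{Introduction}
Clustered studies often have many clusters, few observations per cluster, and many covariates. Clusters may differ both in the distribution of their covariates and in the way the outcome responds to them. If the two kinds of heterogeneity are related, a covariate with no effect in any cluster can appear to have one in the pooled data. Ye et al.\ (2026) call this a cluster-induced target shift and show how it inflates the false selections of the LASSO. For cluster-specific intercepts they correct it with synthetic cluster-constant covariates, in the spirit of Mundlak (1978). They suggest that random slopes can be handled by enlarging the synthetic dictionary, and leave the theory open. This paper asks whether the shift caused by random slopes can be removed at all, and how many clusters that takes.

Existing methods for random slopes need either large clusters or some form of exogeneity. Projecting out the cluster-specific coefficients requires more observations per cluster than coefficients (Chamberlain, 1992; Arellano and Bonhomme, 2012), and the case of equality is already irregular (Graham and Powell, 2012). The within estimator remains consistent if the slopes are unrelated to the within-cluster variation of the covariates (Wooldridge, 2005). High-dimensional mixed-model theory takes the random effects to be independent of the covariates (Li, Cai and Li, 2022). We study the remaining case: a cluster has fewer observations than slopes, and its slopes may be related in any way to its covariate distribution.

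The answer is governed by one number. Suppose that the covariance matrices of the $q$ covariates with random slopes have eigenvalues in $[1/\kappa,1]$, where $\kappa>1$. Let $\Ch_k$ be the Chebyshev polynomial of degree $k$. For clusters of size $n\ge2$, put
\begin{equation}\label{T}
\chi=\frac{\kappa+1}{\kappa-1},\qquad T=\Ch_{n-2}(\chi),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
so that $\rho^{n-2}\le 1/T\le2\rho^{n-2}$. The number $1/T$ is the classical error bound for $n-2$ steps of the conjugate gradient method. We show that, for fixed $n$, the minimax error for a standardized structural coefficient reaches $1/T$ with polynomially many clusters and stays there for every subexponential number of clusters. We also locate the end of this plateau. For all $n$ and $q$, the smallest number of clusters $m^*$ that gives error $1/(4T)$ satisfies
\[
\frac{c\,q}{n^4\,T}-C\log n\ \le\ \log m^*\ \le\ Cn^2\Big(\frac qT+n\Big),
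\]
with constants depending only on $\kappa$. Beyond that point the error decays as a power of $m$, and sparse structural effects can be selected. The effective number of random slopes is thus $q\rho^n$, and it becomes harmless once $n$ exceeds $\log q/\log(1/\rho)$.

The closest earlier work concerns a single sample with unknown covariance. Kong and Valiant (2018) estimate the noise variance by approximating the inverse covariance with a polynomial whose terms have unbiased estimators, and they prove matching lower bounds at constant accuracy. Chen, Liu and Mukherjee (2024) use this construction for other functionals and relate it to higher-order influence functions (Robins et al., 2008). Lu (2026) studies rates for linear functionals when dimension and sample size are proportional. The estimator that reaches our plateau is a version of the Kong--Valiant idea, and the duality between polynomial approximation and least favorable priors goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2016).

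In those problems the usable degree is limited by variance, so more data allow a higher degree. Here a cluster supplies only $n$ observations from its distribution, however many clusters there are. This does not by itself give a lower bound, because clusters with nearly tied covariates identify the structural coefficient even when $n=2$, as in the matching method of Honor\'e and Kyriazidou (2000). The new contributions are a pair of priors whose mixtures agree to exponential accuracy, and an estimator that breaks the plateau at the same exponential scale.

Section \ref{sec:model} gives the model and the estimators. Section \ref{sec:theory} states the lower bound, the upper bounds and the resulting minimax theorem. Section \ref{sec:select} treats selection and inference, and Section \ref{sec:disc} discusses what remains open. All proofs are in the supplementary material.

\section{Slope-induced target shift and synthetic weighting}\label{sec:model}
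\subsection{Model and notation}
For clusters $i=1,\ldots,m$ and individuals $j=1,\ldots,n$, we observe a response $Y_{ij}$ and covariates $X_{ij}\in\mathbb R^p$ and $Z_{ij}\in\mathbb R^q$, with
\begin{equation}\label{model}
Y_{ij}=X_{ij}^\top\beta^0+Z_{ij}^\top a_i+\alpha_i+\epsilon_{ij}.
\end{equation}
The structural coefficient $\beta^0$ is common to all clusters. The case $q=0$ is the linear heterogeneous-intercepts model of Ye et al.\ (2026). The covariates are jointly Gaussian within each cluster, which we write as
\begin{equation}\label{cov}
Z_{ij}\sim N(\mu_i,\Sigma_i),\qquad X_{ij,l}=\xi_{il}+Z_{ij}^\top g_{il}+v_{ij,l},\qquad v_{ij}\sim N(0,\Psi_i).
\end{equation}
The errors are $\epsilon_{ij}\sim N(0,\varsigma_i^2)$, and all the $Z_{ij}$, $v_{ij}$ and $\epsilon_{ij}$ are independent. Every parameter indexed by $i$ is a fixed, unknown nuisance parameter. The slope of $Y_{ij}$ on $Z_{ij}$ alone is $h_i=a_i+\sum_l\beta_l^0g_{il}$.

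Put $d=n-1$. The Helmert transformation turns cluster $i$ into its sample mean and $d$ contrasts $(y_{is},x_{is},z_{is})$, $s=1,\ldots,d$. The contrasts are independent centered copies of $(Y_{ij},X_{ij},Z_{ij})$ and are independent of the mean. The first contrast is the difference of the first two observations divided by $\sqrt2$. Note that $\Cov(x_{is},y_{is}\mid z_{is})=\Psi_i\beta^0$.

\subsection{Target shift under cluster-constant adjustment}
Cluster indicators span every cluster-constant dictionary, and even they leave a shift. Take $p=1$, $\beta^0=0$, $\Psi_i=1$ and $\Sigma_i=I$. Let $g_i=a_i$ equal a fixed unit vector in half of the clusters and its negative in the others. The pooled within-cluster regression of $Y$ on $(X,Z)$ then has target $1/2$ for the coefficient of $X$.

This particular shift is cheap to remove. If all $\Sigma_i=I$, the statistic $x_{i1}y_{i1}\{1-(\|z_{i1}\|^2-q)/2\}$ is unbiased for $\beta^0$. Its variance is $O(q)$ when the slopes and error variances are bounded, so $m\gg q$ clusters suffice. The exponential cost found below is caused by the heterogeneity of the $\Sigma_i$.

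\subsection{The synthetic-weight estimators}\label{sec:est}
We use weights that depend only on the $z_{is}$. For complex $|t|<1$, let
\[
K_t(z)=(1-t)^{-q/2}\exp\Big\{-\frac{t\|z\|^2}{2(1-t)}\Big\},
\]
the generating function of the Laguerre polynomials. As $t\uparrow1$ it concentrates at $z=0$, where the slopes have no effect. Its mean varies exponentially with $\Sigma_i$, and we use the other contrasts to cancel most of that variation. Put
\[
b=1-\frac1\kappa,\qquad f(u)=\frac{\Ch_{d-1}(2u/b-1)}{T},\qquad P(u)=uf(u).
\]
Then $f(1)=1$, and $|f|\le1/T$ on $[0,b]$. For complex $\tau\ne0$, define $t_s=t_s(\tau)$ and $\gamma_s=\gamma_s(\tau)$ by
\begin{equation}\label{pf}
1-\tau P(u)=\prod_{s=1}^d(1-t_su),\qquad \frac{f(u)}{1-\tau P(u)}=\sum_{s=1}^d\frac{\gamma_s}{1-t_su},
\end{equation}
with the $t_s$ listed in any measurable order. Choose $t_0\in(0,1)$ and set $\varrho=(t_0/2\kappa)^d$. When $d=1$ we also allow $\varrho=t_0$. We show in Section \ref{app:mom} that the $t_s$ are distinct and $|t_s|\le t_0$ whenever $|\tau|=\varrho$. The weights of order $r\ge0$ are
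\[
w_{is}=\Re\,\frac1{2\pi}\int_0^{2\pi}\frac{\gamma_s}{\tau^r(1-t_s)}\prod_{s'=1}^dK_{t_{s'}}(z_{is'})\,d\phi,\qquad \tau=\varrho e^{\mathrm i\phi}.
\]
For two scalar variables $x$ and $y$, let $S_i(x,y)=\sum_sw_{is}x_{is}y_{is}$.

For $p=1$, the order-zero estimator $\hat\beta^{(0)}=m^{-1}\sum_iS_i(x,y)$ uses $r=0$ and $t_0=1/(2\sqrt q)$. For general $p$ and $r$, clip each $S_i(x_l,x_{l'})$ and $S_i(x_l,y)$ to $[-\Lambda,\Lambda]$ and average over $i$. This gives a matrix $\widehat\Gamma_{xx}$ and a vector $\widehat\Gamma_{xy}$. Define
\begin{equation}\label{dantzig}
\hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|\widehat\Gamma_{xy}-\widehat\Gamma_{xx}\beta\|_\infty\le\lambda\big\},
\end{equation}
with $\hat\beta=0$ if the constraint cannot be met. This last step is the Dantzig selector (Cand\`es and Tao, 2007) with an inexact Gram matrix, as in Rosenbaum and Tsybakov (2010).

\section{Theoretical properties}\label{sec:theory}
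\subsection{Regularity conditions}
Fix $\kappa>1$ and $\psi_0\in(0,1]$. We impose the following conditions on every cluster.
\begin{description}
\item[(C1)] \textit{Covariate heterogeneity.} $\kappa^{-1}I\preceq\Sigma_i\preceq I$.
\item[(C2)] \textit{Bounded explained variance.} $h_i^\top\Sigma_ih_i\le1$, and $g_{il}^\top\Sigma_ig_{il}\le1$ for every $l$.
\item[(C3)] \textit{Residual variation and sparsity.} $\Psi_i\succeq\psi_0I$ has diagonal entries at most one, $\Var(Y_{ij}\mid Z_{ij})\le5$, and $\|\beta^0\|_0\le M_1$.
\end{description}
The means and intercepts are unrestricted. Condition (C2) fixes the units of the coefficient, and the number 5 only leaves room for all $|\beta^0|\le2$. Let $\mathcal P$ be the class with $p=M_1=1$ and $\Psi_i=1$ that satisfies (C1)--(C3). Its minimax risk is
\[
R(m,n,q)=\inf_{\hat\beta}\sup_{\mathcal P}\E|\hat\beta-\beta^0|.
\]
Positive constants $c$ and $C$ depend only on $\kappa$, and also on $\psi_0$ in Theorem \ref{thm:up}(II). Their values may change between appearances.

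\subsection{The irreducible target shift}
\begin{theorem}\label{thm:low}
Let $m,q\ge1$, $n\ge2$ and $\eta\in(0,1)$. Let $\beta_+,\beta_-\in[-2,2]$ satisfy $|\beta_+-\beta_-|\le2(1-\eta)/T$. There are priors on $\mathcal P$, with $\beta^0=\beta_+$ and $\beta^0=\beta_-$ respectively, under which the laws of the complete data have total variation distance at most
\begin{equation}\label{tv}
C\,mn\exp\Big(-\frac{c\,\eta^4q}{n^4\,T}\Big).
\end{equation}
\end{theorem}
The theorem applies to every procedure, including those that update a dictionary using the outcomes. Under both priors the cluster parameters are independent and identically distributed, so it also holds in a random-effects formulation.

\subsection{Oracle properties}
\begin{theorem}\label{thm:up}\mbox{}
\begin{enumerate}
\item[(I)] Over $\mathcal P$, we have $|\E\hat\beta^{(0)}-\beta^0|\le1/T$ and $\Var(\hat\beta^{(0)})\le C(Cq)^{n-2}/m$.
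\item[(II)] Assume (C1)--(C3), let $\delta\in(0,1/2]$, and suppose that
\begin{equation}\label{mcond}
\log\frac{m}{\log(ep)}\ \ge\ Cn^2\Big(\frac qT+\log\frac{M_1}\delta\Big).
\end{equation}
With the tuning given in Section \ref{app:up}, the estimator (\ref{dantzig}) satisfies $\|\hat\beta-\beta^0\|_2\le\delta$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
Part (II) places no restriction on how the slopes depend on the covariate distribution. The number of random slopes enters (\ref{mcond}) only through $q/T$, the same ratio as in (\ref{tv}).

\subsection{Minimax risk and the critical number of clusters}
Let $m^*(n,q)$ be the smallest $m$ for which $R(m,n,q)\le1/(4T)$. The following is our main result.

\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item[(I)] If $n$ is fixed, $m/q^{n-2}\to\infty$ and $\log m=o(q)$, then $R(m,n,q)\to1/T$.
\item[(II)] For all $n\ge2$ and $q\ge1$,
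\[
\frac{c\,q}{n^4\,T}-C\log n\ \le\ \log m^*(n,q)\ \le\ Cn^2\Big(\frac qT+n\Big).
\]
Moreover, $R(m,n,q)\le Ce^{q/T}m^{-c/n^2}$ for every $m$.
\item[(III)] If $n$ is fixed and $q=o(\log m)$, then $R(m,n,q)=m^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}
For bounded clusters the risk thus changes from an explicit constant to a nearly parametric rate as $q$ falls past the order of $\log m$. With $n=4$ and $\kappa=4$, for example, the constant is $9/41$. Part (II) also identifies the exact exponent for growing clusters.

\begin{corollary}\label{cor:log}
Let $q\to\infty$ and $n/\log q\to a\in[0,\infty)$. If $a\log(1/\rho)<1$, then
\[
\log m^*(n,q)=q^{\,1-a\log(1/\rho)+o(1)}.
\]
If $a\log(1/\rho)>1$, then $\log m^*(n,q)=O(\log^3q)$.
\end{corollary}

The order of the threshold for bounded clusters does not depend on normality. Theorem \ref{thm:low} applies to any larger class, and the next result gives the converse.

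\begin{proposition}\label{prop:free}
Keep the constraints of $\mathcal P$ but drop normality. Assume that observations are independent, and identically distributed within clusters. Assume also that $v_{ij}$ and $\epsilon_{ij}$ are centered, uncorrelated, jointly independent of $Z_{ij}$, and have uniformly bounded fourth moments. Let $k_i=\exp(-t\|z_{i1}\|^2/2)$ with $t=m^{1/(2q)}/e$. If $q=o(\log m)$, then uniformly over this class
\[
\frac{\sum_ik_ix_{i1}y_{i1}}{\sum_ik_i}-\beta^0=O_p\big(m^{-1/(2q)}+m^{-1/4}\big)=o_p(1).
\]
\end{proposition}

\section{Variable selection and inference}\label{sec:select}
The plateau gives an exact threshold for selecting a covariate and an exact length for confidence intervals.

\begin{corollary}\label{cor:sel}
Consider $\mathcal P$ in the regime of Theorem \ref{thm:main}(I), and fix $\beta_1>0$.
\begin{enumerate}
\item[(I)] If $\beta_1<2/T$, then for every rule the worst-case probability of selecting $X$ when $\beta^0=0$ and that of omitting it when $\beta^0=\beta_1$ sum to at least $1-o(1)$.
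\item[(II)] If $\beta_1>2/T$, the rule that selects $X$ when $|\hat\beta^{(0)}|>\beta_1/2$ errs with probability $o(1)$, uniformly over $\beta^0=0$ and $|\beta^0|\ge\beta_1$.
\item[(III)] There is an interval of length $2/T+o(1)$ whose coverage tends to one uniformly. For each $\eta\in(0,1)$, any interval with uniform coverage $1-\alpha$ has length at least $2(1-\eta)/T$ with worst-case probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{corollary}
Part (I) holds for every $p$, since independent inactive covariates can be appended. Under (\ref{mcond}), in contrast, the set $\{l:|\hat\beta_l|>\delta\}$ equals the support of $\beta^0$ with probability at least $1-\delta$ whenever the nonzero coefficients exceed $2\delta$ in size. The number of candidates $p$ multiplies the required number of clusters only by $\log(ep)$.

\section{Discussion}\label{sec:disc}
With many random slopes and small clusters, part of the target shift cannot be removed with any subexponential number of clusters. A method that does remove it must rely on a further restriction, such as an analogue for slopes of the sparse synthetic approximation condition of Ye et al.\ (2026). For study design, the results show that adding observations to each cluster can achieve what adding clusters cannot.

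{\it Sharpness.} The height of the plateau and the base $\rho$ in the exponent $q\rho^n$ are exact. The two bounds on $\log m^*$ differ by powers of $n$, and we have not found the limit of $q^{-1}\log m^*$ for fixed $n$. We also do not determine the risk for $m\lesssim q^{n-2}$. The constants are not optimized, and we make no claim about the performance of the weights at practical sample sizes.

{\it Binary responses.} Replacing $Y_{ij}$ by the indicator of $Y_{ij}>0$ gives a probit model with random slopes and cannot increase total variation. The impossibility of selection therefore carries over. Matching upper bounds for generalized linear models remain open.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:low}}
We use two standard facts.
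\begin{itemize}
\item The extreme singular values of an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$ satisfy $s_{\max}\le\sqrt{N_1}+\sqrt{N_2}+t$ and $s_{\min}\ge\sqrt{N_1}-\sqrt{N_2}-t$. Each inequality fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
\item Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).
\end{itemize}

It suffices to treat the $d$ contrasts of one cluster. Drawing the cluster parameters independently multiplies the total variation bound by at most $m$. The covariance matrix $\Omega$ of $(Z_{ij},X_{ij},Y_{ij})$ has norm at most $1+2+6=9$ in $\mathcal P$. Given $\Omega$, draw the mean vector from $N(0,9I-\Omega/n)$. The sample mean is then $N(0,9I)$ and independent of the contrasts under both hypotheses.

Write $\beta_\pm=\bar\beta\pm\delta$, and assume without loss of generality that $0\le\delta\le(1-\eta)/T$. Set
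\[
\eta_1=\frac\eta{10d},\qquad J=\Big\lfloor\frac{\eta_1^2q}{1200d}\Big\rfloor,\qquad L=\frac J{80d\chi T}.
\]
If $J=0$, the bound (\ref{tv}) exceeds one for suitable constants, so assume $J\ge1$.

\medskip\noindent{\it Step 1: two interpolation identities.}
Define $\sigma_*$ by $1/\sigma_*-1=(\kappa-1)/(1+\eta_1)^2$, and put
\[
\chi_*=\frac{1+\sigma_*}{1-\sigma_*}=1+\frac{2(1+\eta_1)^2}{\kappa-1},\qquad T_*=\Ch_{d-1}(\chi_*).
\]
Since $\operatorname{arccosh}(1+2u^2)=2\operatorname{arcsinh}u$, we have $\operatorname{arccosh}\chi_*-\operatorname{arccosh}\chi\le2\eta_1$. Hence
\begin{equation}\label{Tstar}
T_*\le e^{2(d-1)\eta_1}T,\qquad \Ch_d(\chi_*)\le2\chi_*T_*\le3\chi T.
\end{equation}
Let $\sigma_1,\ldots,\sigma_d$ be the extremal points of $\Ch_{d-1}$ on $[-1,1]$, mapped affinely onto $[\sigma_*,1]$, with $\sigma_1=1$ if $d=1$. Let $\sigma_{d+1},\ldots,\sigma_{2d+1}$ be those of $\Ch_d$. Within each of the two groups, let $c_k$ be the value at $0$ of the Lagrange basis polynomial for the node $\sigma_k$. These values alternate in sign, as the Chebyshev polynomial does at the nodes. Therefore
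\[
\sum_{k\le d}|c_k|=T_*,\qquad \sum_{k>d}|c_k|=\Ch_d(\chi_*).
\]
Let $Z$ be the $d\times q$ matrix of contrasts and $G=ZZ^\top/q$. With $\sigma_0=0$, put
\[
D_k=\det\{\sigma_kI+(1-\sigma_k)G\}\quad(k\ge0),\qquad A_k=G\{\sigma_kI+(1-\sigma_k)G\}^{-1}\quad(k\ge1).
\]
The determinant of $\sigma I+(1-\sigma)G$ has degree at most $d$ in $\sigma$. The matrix $G\operatorname{adj}\{\sigma I+(1-\sigma)G\}$ has degree at most $d-1$ and equals $D_0I$ at $\sigma=0$. Lagrange interpolation gives
\begin{equation}\label{ident}
\sum_{k>d}c_kD_k=D_0,\qquad \sum_{k\le d}c_kD_kA_k=D_0I.
\end{equation}

\medskip\noindent{\it Step 2: the priors.}
For $k\le d$, let $\pi_k=|c_k|/\{(1+\eta_1)^2T_*\}$. Let $\vartheta=\delta(1+\eta_1)^2T_*$. By (\ref{Tstar}), $\vartheta\le(1-\eta)e^{\eta/5}\le1$. For $\omega\in[-1,1]^d$, define the nonnegative numbers
\[
\nu_k(\omega)=L\{1-\vartheta\,\sgn(c_k)\,\omega_k\}\quad(k\le d),\qquad
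\nu_k(\omega)=\frac L2\big(d|c_k|-c_k\|\omega\|^2\big)\quad(k>d).
\]
Let $\ell=(\ell_1,\ldots,\ell_{2d+1})$ range over nonnegative integer vectors with sum at most $J$, and put $N_k=2(J+1-\ell_k)\ge2$. Let $U$ be the matrix with columns $u_{kl}\in\mathbb R^q$, for $k\le2d+1$ and $l\le N_k$. It has at most $12dJ\le\eta_1^2q/100$ columns.

Let $\varphi_k$ be $\sigma_k^{-d/2}$ times the density of $N\{0,(q\sigma_k)^{-1}I\}$. A Gaussian integral gives
\begin{equation}\label{gint}
\int\varphi_k(u)\,e^{-(1-\sigma_k)\|Zu\|^2/2}\,du=D_k^{-1/2}.
\end{equation}
Give $(\omega,\ell,U,Z)$ the joint density proportional to
\[
e^{-\|Z\|_F^2/2}\prod_{k=1}^{2d+1}\bigg\{\frac{\nu_k(\omega)^{\ell_k}}{\ell_k!}\prod_{l=1}^{N_k}\varphi_k(u_{kl})\,e^{-(1-\sigma_k)\|Zu_{kl}\|^2/2}\bigg\},
\]
which has finite positive mass. Three conditional laws can be read from it.
\begin{enumerate}
\item[(a)] Given $(\omega,\ell,U)$, the rows of $Z$ are independent $N(0,\Sigma)$, where
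\[
\Sigma^{-1}=I+\sum_{k,l}(1-\sigma_k)u_{kl}u_{kl}^\top.
\]
\item[(b)] Given $(\omega,\ell,Z)$, the $u_{kl}$ are independent centered Gaussian vectors with covariance $\{q\sigma_kI+(1-\sigma_k)Z^\top Z\}^{-1}$. In particular $Zu_{kl}\sim N(0,A_k)$.
\item[(c)] Given $Z$, the density of $(\omega,\ell)$ is proportional to $\prod_k\{\nu_k(\omega)D_k\}^{\ell_k}/\ell_k!$. This follows from (\ref{gint}), because $D_k^{-N_k/2}=D_k^{-J-1}D_k^{\ell_k}$.
\end{enumerate}
Under hypothesis $\pm$, draw $(\omega,\ell,U)$ from its marginal law and take $\Sigma$ as in (a). Set $\beta^0=\beta_\pm$, $\varsigma^2=5-\beta_\pm^2$, and
\[
g=\sum_{k\le d}\sqrt{\pi_k}\,u_{k1},\qquad h=\sum_{k\le d}\sqrt{\pi_k}\,\Big(\pm\omega_ku_{k1}+\sqrt{1-\omega_k^2}\,u_{k2}\Big),\qquad a=h-\beta_\pm g.
\]
By (a), the joint law of $(\omega,\ell,U,Z)$ under either hypothesis is the one just defined.

\medskip\noindent{\it Step 3: two events of high probability.}
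Let $\Theta$ be the diagonal matrix whose entry for the column $u_{kl}$ is $\sigma_k$. Define
\[
\mathcal A=\{\|U\Theta^{1/2}\|\le1+\eta_1\},\qquad \mathcal E=\{\|G-I\|\le\eta_1\}.
\]
By (b), the columns of $U\Theta^{1/2}$ are conditionally independent with covariance at most $I/q$. Anderson's inequality and the singular value bound with $t=\eta_1\sqrt q/10$ give $\Pr(\mathcal A^c)\le e^{-\eta_1^2q/200}$.

On $\mathcal A$ the parameters belong to $\mathcal P$. Indeed, $\Sigma^{-1}=I+U(I-\Theta)U^\top$, and $I-\Theta\preceq(1/\sigma_*-1)\Theta$. Thus $I\preceq\Sigma^{-1}\preceq\kappa I$, which is (C1). Also
\[
UU^\top=U\Theta U^\top+U(I-\Theta)U^\top\preceq(1+\eta_1)^2\Sigma^{-1},
\]
so $\|\Sigma^{1/2}U\|\le1+\eta_1$. Each of $g$ and $h$ is $U$ times a vector of squared length $\sum_k\pi_k=(1+\eta_1)^{-2}$. This gives (C2), and (C3) holds by construction.

Given $(\omega,\ell,U)$, write $Z=\Xi\Sigma^{1/2}$ with $\Xi$ standard Gaussian. Let $\Pi$ project onto the orthogonal complement of the columns of $U$. Then $\Pi\preceq\Sigma\preceq I$, so $\Xi\Pi\Xi^\top\preceq qG\preceq\Xi\Xi^\top$. The rank of $\Pi$ is at least $q(1-\eta_1^2/100)$, and $d\le\eta_1^2q/100$. The singular value bounds with the same $t$ give $\Pr(\mathcal E^c)\le2e^{-\eta_1^2q/200}$.

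\medskip\noindent{\it Step 4: the conditional law of $\omega$.}
Fix $Z\in\mathcal E$. Every $D_k$, including $D_0$, lies in $[(1-\eta_1)^d,(1+\eta_1)^d]\subset[1/2,2]$. Hence $D_k/D_0\le e^{3\eta/10}$. Define
\[
\omega_k^*=-\vartheta\,\sgn(c_k)\,D_k/D_0,\qquad k\le d.
\]
Then $|\omega_k^*|\le(1-\eta)e^{\eta/2}\le1-\eta/3$. Put $\bar\nu(\omega)=\sum_k\nu_k(\omega)D_k$. The first identity in (\ref{ident}) shows that
\[
\bar\nu(\omega)=-\frac{LD_0}2\|\omega-\omega^*\|^2+\text{a term that does not depend on }\omega.
\]
Summing (c) over $\ell$, we find that the conditional density of $\omega$ is proportional to
\[
\exp\Big(-\frac{LD_0}2\|\omega-\omega^*\|^2\Big)\cdot 1\{\omega\in[-1,1]^d\}\cdot\Pr\big[\mathrm{Poisson}\{\bar\nu(\omega)\}\le J\big].
\]
On the cube, (\ref{Tstar}) gives $\bar\nu(\omega)\le2(2Ld+3Ld\chi T)\le J/8$. The last factor is therefore at least $1-(e/8)^J\ge1-e^{-J}$. The law of $\omega$ given $Z$ is thus $N\{\omega^*,(LD_0)^{-1}I\}$ conditioned on an event whose complement has probability at most
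\[
\varepsilon_0=2d\,e^{-L\eta^2/36}+e^{-J}.
\]
In particular, it is within $\varepsilon_0$ of that Gaussian law in total variation.

\medskip\noindent{\it Step 5: comparison of the hypotheses.}
Let $x,y\in\mathbb R^d$ be the vectors of contrasts of $X$ and $Y$. By (b), given $(\omega,\ell,Z)$ they are jointly centered Gaussian, with
\[
\Var(x)=I+\sum_{k\le d}\pi_kA_k,\qquad \Var(y)=5I+\sum_{k\le d}\pi_kA_k,\qquad \Cov(x,y)=\bar\beta I\pm F(\omega),
\]
where $F(\omega)=\delta I+\sum_{k\le d}\pi_k\omega_kA_k$. The two hypotheses differ only in the sign of $F$. By the second identity in (\ref{ident}),
\[
F(\omega^*)=\delta I-\delta\sum_{k\le d}c_k\frac{D_k}{D_0}A_k=0.
\]
Hence $F(\omega)=\sum_{k\le d}\pi_k(\omega_k-\omega_k^*)A_k$, which is symmetrically distributed under the Gaussian law of Step 4. For $Z\in\mathcal E$, the conditional laws of $F$ and $-F$ are therefore within $2\varepsilon_0$. So are the two conditional laws of $(x,y)$.

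The law of $Z$ is the same under both hypotheses. Conditioning each prior on $\mathcal A$ places it on $\mathcal P$ and changes the law of the data by at most $\Pr(\mathcal A^c)$. The distance for one cluster is then at most
\[
2\Pr(\mathcal A^c)+\Pr(\mathcal E^c)+2\varepsilon_0\le4e^{-\eta_1^2q/200}+2e^{-J}+4d\,e^{-L\eta^2/36}.
\]
Each of $\eta_1^2q$, $J$ and $L\eta^2$ is at least $c\eta^4q/(n^4T)$, which proves (\ref{tv}).

\subsection{Moments of the weighted statistics}\label{app:mom}
We first check the claims about (\ref{pf}). The polynomial $P$ has $d$ zeros $u_1,\ldots,u_d$ in $[0,b]$, and $P(1)=1$. Hence $|P(u)|\le\{\kappa(|u|+1)\}^d$. If $|\tau|=(t_0/2\kappa)^d$, then $|\tau P(u)|<1$ for $|u|<1/t_0$, and so $|t_s|\le t_0$. If $d=1$, then $t_1=\tau$, which covers the choice $\varrho=t_0$. For $|u|>1$,
\[
\Re\,\frac{uP'(u)}{P(u)}=\sum_{l=1}^d\Re\,\frac1{1-u_l/u}\ge\frac d2.
\]
The roots $1/t_s$ are therefore simple. Taking residues in (\ref{pf}) gives
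\begin{equation}\label{gam}
\gamma_s=\frac{t_s}\tau\cdot\frac{P(u)}{uP'(u)}\bigg|_{u=1/t_s},\qquad |\gamma_s|\le\frac{2t_0}{d\varrho}.
\end{equation}

\begin{lemma}\label{lem}
Let $z\sim N(0,\Sigma)$ with $\Sigma$ as in (C1). Let $x=z^\top g+v$ and $y=z^\top h+v'$, where $g^\top\Sigma g\le1$ and $h^\top\Sigma h\le1$. Suppose $(v,v')$ is centered Gaussian and independent of $z$, with covariance $\psi$ and variances at most $5$. Let $S$ be the statistic of order $r$ computed from $d$ independent copies. Put
\[
H=I-\Sigma,\qquad \Phi(\tau)=\det\{I-\tau P(H)\}^{-1/2},\qquad C_1=(1-\sqrt b)^{-1}.
\]
\begin{enumerate}
\item[(I)] If $r=0$, then $|\E S-\psi|\le1/T$.
\item[(II)] $\Phi(1)\ge e^{-C_1q/T}$, and $|\E S-\psi\Phi(1)|\le Ce^{C_1q/T}b^{r/2}$.
\item[(III)] $\E S^2\le V$, where $V=C\,t_0^2(1-t_0)^{-4}\varrho^{-2r-2}(1-t_0^2)^{-qd/2}e^{C_1q\varrho/T}$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
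For $0<t<1$, tilting the law of $z$ by $K_t$ gives the covariance $(1-t)\Sigma(I-tH)^{-1}$. Thus
\begin{align*}
\E K_t(z)&=\det(I-tH)^{-1/2},\\
\E\{K_t(z)xy\}&=\det(I-tH)^{-1/2}\big\{\psi+(1-t)g^\top\Sigma(I-tH)^{-1}h\big\}.
\end{align*}
Both identities extend analytically to $|t|<1$, with principal branches taken eigenvalue by eigenvalue. For $|\tau|=\varrho$ we have $\prod_s\det(I-t_sH)^{-1/2}=\Phi(\tau)$. The branches agree because $\sum_s\log(1-t_su)$ and $\log\{1-\tau P(u)\}$ are continuous on $[0,b]$ and vanish at $u=0$.

Let $S_\tau=\prod_sK_{t_s}(z_s)\cdot\sum_s\gamma_sx_sy_s/(1-t_s)$. Applying (\ref{pf}) at $u=1$ and at $u=H$ gives
\begin{equation}\label{gen}
\E S_\tau=\Phi(\tau)\Big[\frac\psi{1-\tau}+g^\top\Sigma f(H)\{I-\tau P(H)\}^{-1}h\Big].
\end{equation}
The right side is analytic in $|\tau|<1$ and has real Taylor coefficients. So $\E S$ is its coefficient of $\tau^r$. For $r=0$ this is $\psi+g^\top\Sigma f(H)h$, and $\|f(H)\|\le1/T$ proves (I).

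We have $\|P(H)\|\le b/T$. On the disc $|\tau|\le b^{-1/2}$, it follows that $\|\tau P(H)\|\le\sqrt b$ and
\begin{equation}\label{phi}
|\log\Phi(\tau)|\le\frac{C_1qb|\tau|}{2T}\le\frac{C_1q}T.
\end{equation}
This gives the lower bound on $\Phi(1)$. By Cauchy's estimate, the $k$th coefficient of $\Phi$ is at most $e^{C_1q/T}b^{k/2}$ in size. The $r$th coefficient of $\Phi(\tau)/(1-\tau)$ is the $r$th partial sum of the series for $\Phi(1)$, so it is within $Ce^{C_1q/T}b^{r/2}$ of $\Phi(1)$. The second term of (\ref{gen}) is analytic on the same disc and bounded by $C_1e^{C_1q/T}$. Another use of Cauchy's estimate proves (II).

For (III), let $|t|\le t_0$, and let $\sigma$ range over the eigenvalues of $\Sigma$. A Gaussian integral gives
\[
\E|K_t(z)|^2=\prod_\sigma\big\{|1-t(1-\sigma)|^2-\sigma^2|t|^2\big\}^{-1/2}\le|\det(I-tH)|^{-1}(1-t_0^2)^{-q/2},
\]
where we used $\sigma\le|1-t(1-\sigma)|$. Hence
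\[
\prod_s\E|K_{t_s}(z)|^2\le|\Phi(\tau)|^2(1-t_0^2)^{-qd/2}.
\]
Tilting by $|K_t|^2$ gives $z$ the precision matrix
\[
\Sigma^{-1}+2\,\Re\Big(\frac t{1-t}\Big)I\succeq\frac{1-t_0}{1+t_0}\,\Sigma^{-1}.
\]
Under this tilt $\E x^2y^2\le C(1-t_0)^{-2}$. The triangle inequality in $L^2$, together with (\ref{gam}) and (\ref{phi}), now gives $\E|S_\tau|^2\le\varrho^{2r}V$. Averaging $\tau^{-r}S_\tau$ over the circle proves (III). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}
For part (I), the bias bound is Lemma \ref{lem}(I) with $\psi=\beta^0$. If $d\ge2$ and $t_0=1/(2\sqrt q)$, then
\[
q\varrho\le1,\qquad (1-t_0^2)^{-qd/2}\le e^{d/4},\qquad t_0^2\varrho^{-2}=(2\kappa)^{2d}(4q)^{d-1}.
\]
Thus $V\le C(Cq)^{d-1}$. If $d=1$, the mean value property gives $w_{i1}=1$, and the second moment is bounded. Independence of the clusters proves the variance bound.

For part (II), (C3) gives $\psi_0\|\beta^0\|_2^2\le5$. So $\|\beta^0\|_1\le B$, where $B=(5M_1/\psi_0)^{1/2}$. Let $\Phi_i$ be the function $\Phi$ for cluster $i$, and put
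\[
\Gamma=\frac1m\sum_i\Phi_i(1)\Psi_i\succeq\psi_0e^{-C_1q/T}I,\qquad \varepsilon=\frac{\delta\psi_0e^{-C_1q/T}}{4(1+B)\sqrt{M_1}}.
\]
Choose $r=\lceil C\{q/T+\log(M_1/\delta)\}\rceil$, with $C\ge1$ so large that the error in Lemma \ref{lem}(II) is at most $\varepsilon/2$. Set $\Lambda=4V/\varepsilon$ and $\lambda=(1+B)\varepsilon$.

Clipping changes each expectation by at most $V/\Lambda=\varepsilon/4$. By Bernstein's inequality, each clipped average is within $\varepsilon/4$ of its mean, except with probability $2\exp\{-m\varepsilon^2/(54V)\}$. There are at most $2p^2$ averages. Hence, outside an event of probability at most
\begin{equation}\label{fail}
4p^2\exp\{-m\varepsilon^2/(54V)\},
\end{equation}
all entries of $\widehat\Gamma_{xx}-\Gamma$ and $\widehat\Gamma_{xy}-\Gamma\beta^0$ are at most $\varepsilon$ in size.

In that case $\beta^0$ is feasible in (\ref{dantzig}), so $\|\hat\beta\|_1\le\|\beta^0\|_1\le B$. The error $\Delta=\hat\beta-\beta^0$ then satisfies $\|\Delta\|_1\le2\sqrt{M_1}\|\Delta\|_2$ and $\|\Gamma\Delta\|_\infty\le2\lambda$. Therefore
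\[
\psi_0e^{-C_1q/T}\|\Delta\|_2^2\le\Delta^\top\Gamma\Delta\le4\lambda\sqrt{M_1}\,\|\Delta\|_2,
\]
which gives $\|\Delta\|_2\le\delta$.

So far $t_0$ has been arbitrary. Now take $t_0=1/(2\sqrt T)$ and $\varrho=(t_0/2\kappa)^d$. Since $r\ge\max(1,q/T)$ and $\log T\le Cd$,
\[
\log V\le C+(2r+2)\,d\log(4\kappa\sqrt T)+\frac{qd}{4T}+\frac{C_1q}T\le Cn^2r.
\]
Also $\log(1/\varepsilon)\le Cr$. Condition (\ref{mcond}) with a large enough constant thus makes (\ref{fail}) at most $\delta$.

\subsection{Proof of Theorem \ref{thm:main}}
Apply Theorem \ref{thm:low} with $\beta_\pm=\pm(1-\eta)/T$. For any estimate, $|\hat\beta-\beta_+|+|\hat\beta-\beta_-|\ge2(1-\eta)/T$. Integrating against the minimum of the two mixture densities gives
\begin{equation}\label{Rlow}
R(m,n,q)\ge\frac{1-\eta}T\Big\{1-Cmn\exp\Big(-\frac{c\eta^4q}{n^4T}\Big)\Big\}.
\end{equation}
In the regime of part (I), this gives $\liminf R\ge(1-\eta)/T$ for every $\eta$. Theorem \ref{thm:up}(I) gives $\limsup R\le1/T$, which proves part (I).

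The lower bound on $m^*$ follows from (\ref{Rlow}) with $\eta=1/2$. For the upper bounds, clip $\hat\beta$ to $[-\sqrt5,\sqrt5]$, an interval that contains $\beta^0$. Theorem \ref{thm:up}(II) gives $R\le6\delta$ whenever $\delta\le1/2$ and $\log m\ge Cn^2\{q/T+\log(1/\delta)\}$. Take $\delta=e^{q/T}m^{-1/(Cn^2)}$. If this exceeds $1/2$, then $R\le\sqrt5\le6\delta$ anyway. This proves the bound on $R$. The upper bound on $m^*$ follows because $\log T\le Cn$.

For part (III), use only the first contrast. That is, apply the construction with $d=1$ and $T=1$, and take $\varrho=t_0$. Fix $\zeta\in(0,1/2)$ and let $\delta=m^{-1/2+\zeta}$. In Section \ref{app:up} we then have $\varepsilon=\delta m^{-o(1)}$ and $r\le C\log m$ for large $m$, with $C$ independent of $t_0$. For a fixed $t_0$ close enough to one,
\[
V\le m^{o(1)}t_0^{-2r}\le m^{\zeta+o(1)}.
\]
Thus $m\varepsilon^2/V\ge m^{\zeta-o(1)}$, and (\ref{fail}) is eventually below $\delta$. Hence $R\le6m^{-1/2+\zeta}$ for all large $m$. In the submodel with $g_i=a_i=0$ and $\varsigma_i=1$, the usual two-point argument gives $R\ge c(mn)^{-1/2}$.

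\subsection{Proofs of Corollaries \ref{cor:log} and \ref{cor:sel}}
Corollary \ref{cor:log} follows from Theorem \ref{thm:main}(II), because $q/T=q^{1-a\log(1/\rho)+o(1)}$ and $n=O(\log q)$.

For Corollary \ref{cor:sel}(I), apply Theorem \ref{thm:low} with $\beta_-=0$ and $\beta_+=\beta_1$. The total variation distance tends to zero. Theorem \ref{thm:up}(I) gives $|\hat\beta^{(0)}-\beta^0|\le1/T+o_p(1)$ uniformly, which proves part (II) and the first claim of part (III). Finally, take $\beta_\pm=\pm(1-\eta)/T$. An interval with uniform coverage $1-\alpha$ contains both values with probability at least $1-2\alpha-o(1)$ under either mixture. This proves the second claim.

\subsection{Proof of Proposition \ref{prop:free}}
We have $t\ge1$ for large $m$. Drop the indices, and write $k=e^{-t\|z\|^2/2}$. Since $z$ is a scaled difference of two independent copies, its characteristic function $\varphi$ is nonnegative. For $W\sim N(0,tI)$ we have $k=\E_We^{\mathrm iW^\top z}$. Differentiating twice in a direction $g$ and averaging over $z$ gives
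\[
t^2\,\E\{k(g^\top z)^2\}-t\|g\|^2\,\E k=-\E\{(g^\top W)^2\varphi(W)\}\le0.
\]
Conditions (C1) and (C2) imply $\|g\|^2,\|h\|^2\le\kappa$. By the Cauchy--Schwarz inequality,
\[
|\E(kxy)-\beta^0\,\E k|=|\E\{k(g^\top z)(h^\top z)\}|\le\frac\kappa t\,\E k.
\]
The density of $W$ is at least $t^{-q/2}$ times the standard normal density. Together with $\varphi\ge0$ and Jensen's inequality, this gives
\[
\E k=\E\varphi(W)\ge t^{-q/2}\,\E e^{-\|z\|^2/2}\ge(et)^{-q/2}=m^{-1/4}.
\]
Since $k\le1$ and $k^2\|z\|^4\le1$, both $k$ and $kxy$ have bounded second moments. Their averages over the clusters are therefore within $O_p(m^{-1/2})$ of their means. Dividing, the error is at most $\kappa/t+O_p(m^{-1/4})$.

\section*{References}
\small
\begin{description}
\item Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc.\ Amer.\ Math.\ Soc.} 6, 170--176.
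\item Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Rev.\ Econ.\ Stud.} 79, 987--1020.
\item Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.\ Statist.} 39, 1012--1041.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann.\ Statist.} 35, 2313--2351.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.
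\item Graham, B.~S. and Powell, J.~L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
\item Honor\'e, B.~E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68, 839--874.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields} 113, 221--253.
\item Li, S., Cai, T.~T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{J.\ Amer.\ Statist.\ Assoc.} 117, 1835--1846.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
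\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} 46, 69--85.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A.\ Freedman}, 335--421.
\item Rosenbaum, M. and Tsybakov, A.~B. (2010). Sparse recovery under matrix uncertainty. \emph{Ann.\ Statist.} 38, 2620--2651.
\item Wooldridge, J.~M. (2005). Fixed-effects and related estimators for correlated random-coefficient and treatment-effect panel data models. \emph{Rev.\ Econ.\ Stat.} 87, 385--390.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans.\ Inform.\ Theory} 62, 3702--3720.
\item Ye, S., Zhang, C., Chen, Y., Wang, G. and Liang, Y. (2026). Cluster-induced target shift and synthetic approximation for high-dimensional clustered data. arXiv:2605.24587.
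\end{description}

\end{document}
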